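# The PAC Sampling Complexity of Dueling Bandits with a Condorcet Winner

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of returning, with probability $1-\delta$, an arm that loses to the Condorcet winner by a margin of at most $\varepsilon$. Optimal rates for this problem were known only under stochastic transitivity. We prove that the existence of a Condorcet winner is enough: on $K$ arms, a deterministic budget of $O(K\varepsilon^{-2}\log(1/\delta))$ duels suffices. This rate is optimal and equals that of ordinary bandits. We also give a gap-dependent bound that is tight up to a $\log\log$ term, and a fixed-budget procedure that handles all values of $\varepsilon$ at once. Finally, we show that the logarithmic price of confidence fails in two neighbouring models. For saddle points of matrix games, and for preference matrices that only nearly have a Condorcet winner, the corresponding complexity is $\widetilde\Theta(K\varepsilon^{-2}\min\{K,1/\delta\})$.

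## 1 Motivation and High-Level Overview

When rankers or language models are evaluated by pairwise comparisons, the leading candidates are often almost tied, and preferences among the others need not be transitive. Separating the leaders is then expensive and of little use. It is more natural to ask for a candidate that is nearly as good as the best one.

In a stochastic dueling bandit with $K\ge2$ arms, the learner repeatedly picks a pair $(i,j)$ and observes whether $i$ beats $j$. This happens with probability $\frac12+\Delta_{i,j}$, independently of the past. The gap matrix $\boldsymbol\Delta$ is unknown and skew-symmetric. We assume only that there is a *Condorcet winner* (CW), that is, an arm $i^*$ with $\Delta_{i^*,i}>0$ for all $i\ne i^*$. We write $\Delta_i:=\Delta_{i^*,i}$. Throughout, $c$ and $C$ denote positive numerical constants that may change from line to line.

**Objective: approximate identification.** An algorithm is $(\varepsilon,\delta)$*-PAC* if, for every matrix with a CW, its output $I$ satisfies
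$$\mathbb P(\Delta_I>\varepsilon)\le\delta .\tag{1}$$
Its *budget* $N$ is the number of duels it plays. The quantity $\Delta_I$ is the simple regret associated with the usual regret of dueling bandits.

**State-of-the-art.** In ordinary bandits, the PAC complexity is $\Theta(K\varepsilon^{-2}\log(1/\delta))$ (Even-Dar et al., 2006; Mannor and Tsitsiklis, 2004). Criterion (1) was studied for duels by Yue and Joachims (2011), and Falahatgar et al. (2017) obtained the same optimal rate under strong stochastic transitivity (SST). Transitivity allows a good arm to stand in for the best one. Without it, an arm can beat every suboptimal arm and still lose heavily to $i^*$.

Under the CW assumption alone, work has focused on exact identification (Karnin, 2016; Maiti et al., 2024; Saad et al., 2026). At constant confidence, the budget of Saad et al. (2026) is, up to logarithms,
$$\min\Big\{\sum_{i\ne i^*}\frac1{\Delta_i^2},\ \sum_{i\ne i^*}\frac K{\|\Delta_{i,\cdot}^-\|_2^2}\Big\},\tag{2}$$
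where $\Delta_{i,\cdot}^-$ is the negative part of row $i$. The second term reflects their observation that an arm with $d$ substantial losses can be ruled out by trying about $K/d$ opponents. That observation is our starting point.

Stopping an elimination procedure at accuracy $\varepsilon$ does not give (1). It leaves a set in which many arms are good, without telling which ones. Estimating the whole matrix costs $K^2\varepsilon^{-2}\log(K/\delta)$. The $O(\sqrt{KT})$ regret bound of Saha and Gaillard (2022), combined with Markov's inequality, costs $K/(\varepsilon\delta)^2$. Repetition does not obviously improve the confidence, because a candidate must be validated against an arm that the learner has not found.

The closest result comes from hypothesis selection. Aamand et al. (2026, Theorem 1.4) overcome the same obstacle for $K$ hypotheses in time $O(K\varepsilon^{-2}\log^3(K/\delta))$, provided that the optimal distance is known. This suggests a near-linear rate for duels, but leaves the following question.

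> **Problem.** What is the PAC complexity of dueling bandits when only a Condorcet winner is assumed? Does the lack of transitivity cost anything?

**Contributions.** We show that it costs at most a constant factor.

1. A deterministic budget of $CK\varepsilon^{-2}\log(1/\delta)$ suffices for all $K$, $\varepsilon$ and $\delta$ (Theorem 2.1).
2. The factor $K\varepsilon^{-2}$ can be replaced, up to a $\log\log$ term, by
$$H_\varepsilon:=\sum_{i\ne i^*}\bar\Delta_i^{-2},\qquad \bar\Delta_i:=\Delta_i\vee\varepsilon$$
(Theorem 2.2). Proposition 3.1 gives the matching lower bound.
3. A procedure that receives only a budget $T$ has an error exponent of order $T/H_\varepsilon$, up to logarithms, for all $\varepsilon\ge0$ simultaneously (Theorem 2.3).
4. In two minimal extensions of the model, the dependence on $1/\delta$ is linear rather than logarithmic (Theorem 3.2).

**Emblematic regimes.**

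- *A close runner-up.* If some arm has no loss larger than $\tau$, then (2) is at least $\tau^{-2}$. Our budget does not depend on $\tau$.
- *Sparse losses.* If each suboptimal arm has one loss of constant size and all gaps $\Delta_i$ are tiny, then (2) is of order $K^2$. Our budget is linear in $K$.
- *Polynomially small error.* For constant $\varepsilon$ and $\delta=1/K$, the complexity is $\Theta(K\log K)$. The same question for a game with a saddle point requires $\Omega(K^2)$ samples.

**Technical Innovations.** To validate a candidate, it suffices to show that every arm that clearly beats it has a loss of its own. If this is expensive, one of those arms has few losses and can become the next candidate. We do not claim this basic move as new: to our understanding, it underlies the result of Aamand et al. (2026).

Used directly, the move loses logarithmic factors through the number of steps, through union bounds, and through random sampling of opponents. We remove them with three tools:

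- a sequential test that turns the noisy matrix into a fixed weighted graph;
- a bounded potential that controls the cost of challenging a candidate, so that early steps need only a small sample of the arms;
- a selection rule based on repeated successes, which reaches confidence $1-\delta$ within a deterministic budget.

**Organization.** Section 2 presents the algorithm and the upper bounds. Section 3 gives the lower bounds, and Section 4 concludes. Appendix A discusses further related work, and the remaining appendices contain all proofs.

## 2 Upper Bounds: Algorithm and Guarantees

Fix $\varepsilon\in(0,1/2]$. Every call to a subroutine uses fresh duels and fresh randomness. A duel of an arm against itself is a fair coin.

**Subroutines: Probe and Screen.** The test $\mathrm{Probe}(i,j)$ proceeds in stages $r=0,1,\dots$. Stage $r$ plays $\lceil2^8\,8^r\varepsilon^{-2}\rceil$ new duels, and the test halts if the resulting estimate of $\Delta_{i,j}$ is below $\varepsilon2^{-r-2}$. Let $w_{i,j}$ be the probability that it never halts, and define the *degree* of arm $j$ by
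$$D_j:=\sum_{i=1}^Kw_{i,j}.$$
The degree is a deterministic, smoothed count of the losses of $j$. It is unknown to the learner.

Probes are only run under a cap. Let $v:=2^{12}\varepsilon^{-2}$. The test $\mathrm{Screen}(j,s)$ makes $s$ successive *attempts*. With probability $1/2$ an attempt does nothing. Otherwise it draws $i$ uniformly from $[K]$ and runs $\mathrm{Probe}(i,j)$. If, during attempt $r$, the total number of duels of the screen is about to exceed $4vr$, the screen stops and *fails*. It *passes* if it completes all $s$ attempts. Arms of small degree tend to pass.

> **Algorithm 1: $\mathrm{Challenge}(a,t,\theta,g,L)$**
>
> Set $\gamma=\varepsilon/g$, $\ s=\lceil(K/t)\log g\rceil$, $\ W=\lceil(K/t)g^6L\rceil$ and $m=\lceil t/g\rceil$.
>
> 1. Run $W$ independent *trials*. A trial draws $j$ uniformly from $[K]$ and performs up to $s$ *steps*. Step $r$ has two parts.
>    - Play $\lceil14\gamma^{-2}\rceil$ more duels $(j,a)$. The trial fails if the estimate of $\Delta_{j,a}$ from steps $1,\dots,r$ is below $\theta+\gamma/2$.
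>    - Run attempt $r$ of $\mathrm{Screen}(j,s)$. The trial fails if the screen fails.
>
>    A trial that completes $s$ steps is a *success* for $j$. If the total number of steps over all trials is about to exceed $3Wg$, return "none".
> 2. List the $m$ arms with the most successes, breaking ties arbitrarily.
> 3. For each listed arm $j$, run $\mathrm{Screen}(j,\lceil K/(100t)\rceil)$ independently $\lceil140(L+\log m)\rceil$ times. Return a listed arm that passes more than half of its screens, or "none" if there is no such arm.

> **Algorithm 2: $\mathrm{Descent}(\varepsilon,\delta)$**
>
> Let $\ell_{\max}$ be the smallest integer with $2^{1-\ell_{\max}}K/100<1/400$. Start from any arm $a$ and from $\theta=\varepsilon/2$.
>
> For $\ell=\ell_{\max},\dots,1$:
>
> 1. Set $t_\ell=2^{\ell-\ell_{\max}}K/100$, $\ g_\ell=2^{15}\ell^3$ and $L_\ell=\log(8\ell^2/\delta)$.
> 2. Run $\mathrm{Challenge}(a,t_\ell,\theta,g_\ell,L_\ell)$. If it returns an arm, replace $a$ by that arm.
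> 3. Increase $\theta$ by $\varepsilon/g_\ell$.
>
> Return $I=a$.

**Theorem 2.1.** *For all $K\ge2$ and $\varepsilon,\delta\in(0,1/2]$, Algorithm 2 is $(\varepsilon,\delta)$-PAC, and its budget always satisfies*
$$N\le C\,\frac K{\varepsilon^2}\log\frac1\delta .$$

**Remarks.** The constant is large, and we have not tried to reduce it.

The proof does not use skew-symmetry. It only needs independent observations of range one, and $\Delta_{j,i^*}\le0$ for all $j$. Suppose therefore that there is no CW, but that some arm $i^\circ$ has no loss larger than a *known* number $\eta$. Subtracting $\eta$ from every estimate gives $\Delta_{i^\circ,I}\le\eta+\varepsilon$ with the same budget and confidence.

**Guarantees: intuition.** Ruling out an arm $j$ takes about $K/D_j$ attempts. If screens are cut off after about $K/t$ attempts, the average length of a trial is governed by the potential
$$\Psi(a,t,\theta):=\sum_{j:\ \Delta_{j,a}\ge\theta}\frac1{D_j\vee t}.\tag{3}$$
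The algorithm halves $t$ repeatedly while keeping $\Psi$ bounded. If few arms of degree at most $t$ beat $a$, halving $t$ barely changes $\Psi$. Otherwise one of them turns up after about $K/t$ trials, and it has bounded potential because its own degree is $O(t)$.

Only the last few levels require of order $K$ trials, and the costs are summable. Once $t$ is a small constant, "few" means "none". Since $D_{i^*}=0$, the winner then cannot beat the candidate by more than $\varepsilon$.

**Adapting to the gaps.** Arms with large gaps can be discarded before Algorithm 2 is called.

**Theorem 2.2.** *For all $\varepsilon,\delta\in(0,1/2]$, the algorithm of Appendix D satisfies, with probability at least $1-\delta$, both $\Delta_I\le\varepsilon$ and*
$$N\le C\sum_{i\ne i^*}\frac1{\bar\Delta_i^2}\Big(\log\frac1\delta+\log\log\frac e{\bar\Delta_i}\Big).\tag{4}$$

**From fixed confidence to a fixed budget.** At a polylogarithmic cost, neither $\varepsilon$ nor $\delta$ has to be specified.

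**Theorem 2.3.** *The algorithm of Appendix E takes a budget $T\ge2$ as its only parameter and plays at most $T$ duels. For every $\varepsilon\ge0$, its output satisfies*
$$\mathbb P(\Delta_I>\varepsilon)\le CK\log^2(T)\,\exp\Big(-\frac{c\,T}{H_\varepsilon\log^6T}\Big).$$

At $\varepsilon=0$, this is the fixed-budget bound of Saad et al. (2026, Theorem C.1), up to logarithms. The same output now has guarantees at every other accuracy, including when $T$ is much smaller than $H_0$.

## 3 Lower Bounds

We first record that the rates above cannot be improved. The argument is a standard change of measure.

**Proposition 3.1.** *Let $0<\varepsilon\le1/8$, $\delta<1/16$ and $0<\Delta_2\le\dots\le\Delta_K\le1/4$. There is a matrix with CW $1$ and these winner gaps on which every $(\varepsilon,\delta)$-PAC algorithm satisfies*
$$\mathbb P(N\le T)\ge\tfrac34\quad\Longrightarrow\quad T\ge\frac{H_\varepsilon}{432}\log\frac1{16\delta}.$$

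Taking all gaps equal to $\varepsilon$ shows that Theorem 2.1 is optimal up to a constant. For general gaps, only the $\log\log$ term of (4) is unmatched.

We now consider two problems that contain (1) as a special case.

- **(a) Saddle points.** The learner draws Bernoulli samples of the entries of $M\in[0,1]^{K\times K}$. There is a strict saddle point: $M_{i,j^*}<M_{i^*,j^*}<M_{i^*,j}$ for all $i\ne i^*$ and $j\ne j^*$. The goal is a row $I$ with $M_{I,j^*}\ge M_{i^*,j^*}-\varepsilon$.
- **(b) Approximate Condorcet winners.** The gap matrix need not have a CW. The unknown value $\eta=\min_i\max_j\Delta_{j,i}$ is attained by a unique arm $i^\circ$. The goal is an arm $I$ with $\Delta_{i^\circ,I}\le\eta+\varepsilon$.

**Theorem 3.2.** *Let $K\ge6$ be even, $0<\varepsilon\le1/16$ and $0<\delta\le1/8$. Consider either problem (a) or problem (b). If an algorithm, on every instance, errs with probability at most $\delta$ and stops within $T$ samples with probability at least $7/8$, then*
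$$T\ge c\,\frac K{\varepsilon^2}\min\Big\{K,\frac1\delta\Big\}.$$
*This remains true if the value of the game is known in (a), and if $\eta\le2\varepsilon$ is promised in (b). Conversely, a deterministic budget of this order, multiplied by a power of $\log(K/(\varepsilon\delta))$, suffices for both problems.*

**Proof Sketch.** For (a), let every row but one have low entries in a random fraction $8\delta$ of the columns. Any column can be made the saddle column by an invisible perturbation. The learner must therefore find the one clean row, and discarding each other row takes about $1/(\delta\varepsilon^2)$ samples.

With a CW this construction is impossible. A column that hurts the candidate is itself an arm, which can be either ruled out or adopted. For (b), an unknown $\eta$ destroys this alternative: the learner cannot tell whether the losses of that arm disqualify it.

## 4 Discussion

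Under criterion (1), a Condorcet winner makes duels as informative as numerical rewards in the minimax sense. In the worst case over the remaining entries, the complexity is determined by the winner's row, up to a $\log\log$ term. Our procedure nevertheless relies on comparisons between suboptimal arms, since it may never locate the winner.

For exact identification, Maiti et al. (2024) obtain the same near-linear rate for duels and for saddle points. Theorems 2.1 and 3.2 show that the approximate versions of these problems behave differently. We do not know whether the logarithmic factors of Theorem 2.3 can be removed.

## References

- A. Aamand, M. Aliakbarpour, J. Y. Chen and S. Silwal. How fast can you find a good hypothesis? *COLT*, 2026. arXiv:2509.03734.
- E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
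- M. Falahatgar, Y. Hao, A. Orlitsky, V. Pichapati and V. Ravindrakumar. Maxing and ranking with few assumptions. *NeurIPS*, 2017.
- M. Falahatgar, A. Jain, A. Orlitsky, V. Pichapati and V. Ravindrakumar. The limits of maxing, ranking, and preference learning. *ICML*, 2018.
- Z. Karnin. Verification based solution for structured MAB problems. *NeurIPS*, 2016.
- Z. Karnin, T. Koren and O. Somekh. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- A. Maiti, R. Boczar, K. Jamieson and L. J. Ratliff. Near-optimal pure exploration in matrix games: a generalization of stochastic bandits & dueling bandits. *AISTATS*, 2024. arXiv:2310.16252.
- S. Mannor and J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 2004.
- A. F. Pour, H. Ashtiani and S. Asoodeh. Sample-optimal locally private hypothesis selection and the provable benefits of interactivity. *COLT*, 2024. arXiv:2312.05645.
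- W. Ren, J. Liu and N. B. Shroff. The sample complexity of best-$k$ items selection from pairwise comparisons. *ICML*, 2020. arXiv:2007.03133.
- E. M. Saad, V. Thuot and N. Verzelen. The sampling complexity of Condorcet winner identification in dueling bandits. arXiv:2603.15189, 2026.
- A. Saha and P. Gaillard. Versatile dueling bandits: best-of-both-world analyses for learning from relative preferences. *ICML*, 2022.
- P. Wang and Y.-X. Ding. Tree-guided identify-then-exploit: a unified framework of best arm identification and regret minimization for dueling bandits. arXiv:2606.01799, 2026.
- Y. Yue and T. Joachims. Beat the mean bandit. *ICML*, 2011.
- Y. Zhao, C. Stephens, C. Szepesvári and K.-S. Jun. Revisiting simple regret: fast rates for returning a good arm. *ICML*, 2023.
- L.-Y. Zou. Hypothesis selection via weighted medians. arXiv:2610.20375, 2026.

## Appendix A. Comparison to related frameworks

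**Transitive models.** A stronger goal than (1) is an arm that loses to *no* arm by more than $\varepsilon$. The two goals coincide under SST. Under weak stochastic transitivity (WST), the stronger one needs $\Omega(K^2)$ duels (Falahatgar et al., 2018), so Theorem 2.1 cannot be extended to it.

Saad et al. (2026, Appendix A) quote a rate $K\varepsilon^{-2}\log(K/\delta)$ for (1) under WST. The near-linear bounds that we know from the works they cite use strong or medium transitivity. In either case, Theorem 2.1 has a weaker assumption and no factor $\log K$.

For exact identification, Ren et al. (2020) prove the analogue of (4) under SST and a triangle inequality. Wang and Ding (2026) drop transitivity but assume a positive global gap.

**Ordinary bandits.** Bound (4) has the form obtained by Karnin et al. (2013), and Appendix D follows their schedule of accuracies. Guarantees that hold for all $\varepsilon$ at once are studied by Zhao et al. (2023).

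**Hypothesis selection.** Pour et al. (2024) remove a union-bound factor $\log K$ in locally private selection, with a $\log^2(1/\delta)$ dependence and a larger approximation factor. Zou (2026) obtains near-linear time at high confidence without knowing the optimal distance. Theorem 3.2(b) shows that the latter result has no counterpart for duels.

## Appendix B. Intermediate results: probes and screens

Besides Hoeffding's inequality, we use two Chernoff bounds. If $X$ is a sum of independent $[0,1]$-valued variables, then
$$\mathbb EX\le\mu\ \Rightarrow\ \mathbb P(X\ge x)\le e^{2\mu-x},\qquad \mathbb EX\ge\mu\ \Rightarrow\ \mathbb P(X\le\mu/2)\le e^{-\mu/8}.\tag{5}$$

**Lemma B.1.** *Let $V\in\mathbb N\cup\{\infty\}$ be the number of duels played by $\mathrm{Probe}(i,j)$.*

1. *If $\Delta_{i,j}\le0$, then $w_{i,j}=0$.*
2. *If $\Delta_{i,j}\ge\varepsilon/2$, then $w_{i,j}\ge1/2$.*
3. *For every value of $\Delta_{i,j}$, we have $\mathbb E[V\mathbf 1_{V<\infty}]\le v$.*

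*Proof.* Write $n_r$ for the number of duels of stage $r$, and $b_r=\varepsilon2^{-r-2}$ for its threshold.

In case 1, stage $r$ is survived with probability at most $\exp(-2n_rb_r^2)\le\exp(-32\cdot2^r)$, which tends to zero.

In case 2, we have $\Delta_{i,j}-b_r\ge\varepsilon/4$. The probability of ever halting is thus at most $\sum_r\exp(-32\cdot8^r)<1/2$.

For item 3, halting at a stage $r\ge1$ requires an estimate of at least $2b_r$ at stage $r-1$ and an estimate below $b_r$ at stage $r$. If $\Delta_{i,j}\le3b_r/2$, the first event is a deviation of at least $b_r/2$. Otherwise the second one is. So the probe halts at stage $r$ with probability at most $\exp(-n_{r-1}b_r^2/2)\le\exp(-2^r)$. By then it has played at most $2^{10}8^r\varepsilon^{-2}$ duels. Finally, $1+\sum_{r\ge1}8^re^{-2^r}<4$. ∎

Items 1 and 2 give
$$D_{i^*}=0,\qquad \big|\{i:\Delta_{i,j}\ge\varepsilon/2\}\big|\le2D_j\quad\text{for all }j.\tag{6}$$

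**Lemma B.2.** *The test $\mathrm{Screen}(j,s)$ satisfies*
$$\tfrac34\,e^{-sD_j/K}\le\mathbb P(\text{pass})\le e^{-sD_j/(2K)}.$$
*If it begins $R$ attempts, it plays at most $4vR$ duels. Moreover, $\mathbb ER\le\min\{s,2K/D_j\}$.*

*Proof.* Let $V_1,V_2,\dots$ be the durations that the attempts would have without the cap. They are i.i.d., and each is infinite with probability $p=D_j/(2K)\le1/2$. The screen passes exactly when $V_1+\dots+V_r\le4vr$ for all $r\le s$.

The screen never gets past the first infinite attempt. This gives $\mathbb P(\text{pass})\le(1-p)^s$ and $\mathbb ER\le\min\{s,1/p\}$. The bound on the number of duels is the cap itself.

Now condition on $V_1,\dots,V_s$ being finite, an event of probability $(1-p)^s\ge e^{-2ps}$. These variables remain i.i.d., and by Lemma B.1 their mean is at most $(v/2)/(1-p)\le v$. Their running averages form a nonnegative reverse martingale. By Doob's maximal inequality, some average exceeds $4v$ with probability at most $1/4$. ∎

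## Appendix C. Proof of Theorem 2.1

### C.1 One call of Challenge

**Lemma C.1.** *Let $0<t\le K/100$, $g\ge2^{15}$ and $L\ge1$. Algorithm 1 always plays at most*
$$C\,\frac K{\varepsilon^2}(L+\log m)\Big(\frac{g^9}t+\frac1g\Big)\tag{7}$$
*duels. Suppose that $\Psi(a,t,\theta)\le801$, and let*
$$G:=\{j:\Delta_{j,a}\ge\theta+\gamma,\ D_j\le t\}.$$
*Then, with probability at least $1-4e^{-L}$, either the algorithm returns an arm $b$ with $D_b\le200t$, or it returns "none" and $|G|<t/g$.*

*Proof.* We have $s\le2(K/t)\log g$ and $W\le2(K/t)g^6L$.

A trial that begins $Z$ steps plays at most $(\lceil14\gamma^{-2}\rceil+4v)Z\le Cg^2\varepsilon^{-2}Z$ duels, and there are at most $3Wg$ steps in all. The final screens cost at most $Cm(L+\log m)K/(t\varepsilon^2)$, where $m\le1+t/g$. This proves (7).

For the rest of the proof, generate all $W$ trials without the limit on the total number of steps. They are then i.i.d. Within a trial, generate the duels $(j,a)$ and the screen independently in advance. Let $\pi_j$ be the probability that a trial succeeds given that it draws $j$. By Hoeffding's inequality, the estimate at step $r$ deviates by $\gamma/2$ in a given direction with probability at most $e^{-7r}$.

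Define
$$G^+:=\{j:\Delta_{j,a}\ge\theta,\ D_j\le14t\}\supseteq G.$$
Each arm of $G^+$ contributes at least $1/(14t)$ to $\Psi(a,t,\theta)$. Hence
$$|G^+|\le14\cdot801\,t\le gt.\tag{8}$$

*Step 1: the limit on steps is not reached.* If $\Delta_{j,a}<\theta$, a trial on $j$ begins at most $1+\sum_{r\ge1}e^{-7r}\le2$ steps on average. For any other $j$, Lemma B.2 bounds this average by
$$\min\{s,2K/D_j\}\le\frac{2K\log g}{D_j\vee t}.$$
Averaging over $j$ gives
$$\mathbb EZ\le2+2\,\Psi(a,t,\theta)\log g\le2+1602\log g\le g.$$
Apply (5) to the variables $Z/s\in[0,1]$. The total number of steps exceeds $3Wg$ with probability at most $e^{-Wg/s}\le e^{-L}$.

*Step 2: few successes fall outside $G^+$.* An arm with $\Delta_{j,a}<\theta$ has $\pi_j\le e^{-7s}\le g^{-7K/t}$. Since $xg^{-7x}$ decreases for $x\ge1$, these arms have total success probability at most $Kg^{-7K/t}\le tg^{-7}$.

Now let $\Delta_{j,a}\ge\theta$ and $D_j>14t$. Since $xg^{-x/2}$ decreases for $x\ge14$, Lemma B.2 gives
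$$\pi_j\le g^{-D_j/(2t)}\le\frac{14t}{D_j}\,g^{-7}.$$
Summing and using the bound on $\Psi$, we obtain
$$\sum_{j\notin G^+}\pi_j\le(1+14\cdot801)\,tg^{-7}\le tg^{-6}.$$
The expected number of successes outside $G^+$ is therefore at most $Wtg^{-6}/K\le2L$. By (5), this number is at most $5L$, except with probability $e^{-L}$.

*Step 3: a large $G$ forces the list to meet $G^+$.* Suppose that $|G|\ge t/g$. For $j\in G$, independence and Lemma B.2 give
$$\pi_j\ge\Big(1-\sum_{r\ge1}e^{-7r}\Big)\cdot\tfrac34e^{-st/K}\ge\frac1{2g^2}.$$
The expected number of successes in $G$ is at least $W|G|/(2Kg^2)\ge g^3L/2$. By (5), there are at least $g^3L/4$ of them, except with probability $e^{-L}$.

Assume that this event and that of Step 2 hold, and that no listed arm lies in $G^+$. The $m$ listed arms then share at most $5L$ successes. Every unlisted arm has at most $5L/m\le5gL/t$ successes. By (8), the arms of $G^+$ have at most $5g^2L<g^3L/4$ successes in total, a contradiction.

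*Step 4: the final screens.* Their length lies between $K/(100t)$ and $K/(50t)$. By Lemma B.2, an arm with $D_j\le14t$ passes with probability at least $\frac34e^{-0.28}>0.56$. An arm with $D_j>200t$ passes with probability at most $e^{-1}<0.44$. By Hoeffding's inequality and a union bound over the list, the majority votes accept all listed arms of the first kind and reject all those of the second kind, except with probability $e^{-L}$.

Outside the four exceptional events, any returned arm has degree at most $200t$, and some arm is returned whenever $|G|\ge t/g$. ∎

### C.2 Conclusion

**Correctness.** Let $a_\ell$ and $\theta_\ell$ be the values of $a$ and $\theta$ at the start of level $\ell$. Since $\sum_\ell1/g_\ell\le1/2$, the threshold $\theta$ stays in $[\varepsilon/2,\varepsilon]$, including after the last level.

We show that, as long as the conclusion of Lemma C.1 holds at each call,
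$$\Psi(a_\ell,t_\ell,\theta_\ell)\le800+\sum_{\ell'>\ell}\frac1{g_{\ell'}}\le801.\tag{9}$$
At the first level, $\Psi\le K/t_{\ell_{\max}}=100$. Assume (9) at level $\ell$, and drop the index $\ell$.

- If the call returns an arm $b$, then (6) shows that at most $400t$ arms beat $b$ by $\varepsilon/2$ or more. Each contributes at most $2/t$ to the new potential, so $\Psi(b,t/2,\theta+\gamma)\le800$.
- If the call returns "none", raising $\theta$ only removes terms from (3). Among the remaining terms, halving $t$ changes only those indexed by $G$, each by at most $1/t$. Thus
$$\Psi(a,t/2,\theta+\gamma)\le\Psi(a,t,\theta)+|G|/t\le\Psi(a,t,\theta)+1/g.$$

This proves (9) at the next level. Applying Lemma C.1 conditionally on the past, the probability that some call is the first to violate its conclusion is at most
$$\sum_\ell4e^{-L_\ell}\le\frac\delta2\sum_{\ell\ge1}\ell^{-2}<\delta.$$

Suppose that no call does, and consider the last level, where $t_1<1/400$. If an arm $b$ is returned, then $D_b<1/2$, and (6) gives $\Delta_b<\varepsilon/2$. Otherwise $|G|<1$, so $i^*\notin G$. Since $D_{i^*}=0$, this means that $\Delta_{i^*,a}<\theta_1+\varepsilon/g_1\le\varepsilon$. In both cases $\Delta_I\le\varepsilon$.

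**Budget.** By the choice of $\ell_{\max}$, we have $t_1\in[1/800,1/400)$ and $t_\ell=2^{\ell-1}t_1$. In particular, $\log m\le\ell$ at level $\ell$. Summing (7) gives
$$N\le C\frac K{\varepsilon^2}\sum_{\ell\ge1}\Big(\log\frac8\delta+3\ell\Big)\Big(\frac{\ell^{27}}{2^\ell}+\frac1{\ell^3}\Big)\le C\frac K{\varepsilon^2}\log\frac1\delta.\qquad∎$$

## Appendix D. Proof of Theorem 2.2

We use Median Elimination (Even-Dar et al., 2006). Given $n$ Bernoulli arms, an accuracy $\alpha$ and $\beta\le1/2$, it makes at most $Cn\alpha^{-2}\log(1/\beta)$ pulls. With probability at least $1-\beta$, it returns an arm whose mean is within $\alpha$ of the largest.

The following routine eliminates arms through one well-chosen opponent, as in Maiti et al. (2024).

> **$\mathrm{Prune}(A,\gamma,\beta)$**
>
> 1. View each $j\in A$ as a Bernoulli arm. A pull draws $i$ uniformly from $A$, plays $\lceil40\gamma^{-2}\rceil$ duels $(j,i)$, and pays $1$ if the estimate of $\Delta_{j,i}$ is at least $3\gamma/4$.
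> 2. Run Median Elimination with accuracy $0.05$ and error probability $\beta/3$. Let $j$ be its output.
> 3. For each $i\in A\setminus\{j\}$, play $\lceil8\gamma^{-2}\log(100/\beta)\rceil$ duels $(j,i)$. Delete $i$ from $A$ if the estimate of $\Delta_{j,i}$ is at least $\gamma/4$.

**Lemma D.1.** *Let $\gamma,\beta\le1/2$. Prune plays at most $C|A|\gamma^{-2}\log(1/\beta)$ duels. If $i^*\in A$, both of the following hold with probability at least $1-\beta$.*

- *The arm $i^*$ is not deleted.*
- *If at least half of the arms of $A$ have $\Delta_i\ge\gamma$, then at least a quarter of $A$ is deleted.*

*Proof.* The bound on the cost is immediate. Since $\Delta_{j,i^*}\le0$, Hoeffding's inequality shows that $i^*$ is deleted with probability at most $\beta/100$.

Within a pull, the estimate deviates by $\gamma/4$ in a given direction with probability at most $e^{-5}<0.01$. Under the hypothesis of the second claim, the Bernoulli arm $i^*$ thus has mean at least $0.495$. Except with probability $\beta/3$, the arm $j$ has mean at least $0.445$. In that case, at least $0.435|A|$ arms $i$ satisfy $\Delta_{j,i}\ge\gamma/2$.

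Each of these arms survives with probability at most $\beta/100$. By Markov's inequality, at most $|A|/10$ of them survive, except with probability $\beta/10$. ∎

**The algorithm.** Start from $A=[K]$ and let $R=\lceil\log_2(1/\varepsilon)\rceil$. In phase $r=1,\dots,R$, call $\mathrm{Prune}(A,2^{-r},\delta/(6r^2u^2))$ for $u=1,2,\dots$, until a call deletes less than a quarter of its input. Whenever a single arm remains, stop and return it. After phase $R$, run $\mathrm{Descent}(\varepsilon,\delta/2)$ on $A$.

**Analysis.** Since $\sum_{r,u\ge1}(6r^2u^2)^{-1}<1/2$, all calls satisfy the conclusions of Lemma D.1 with probability at least $1-\delta/2$. We work on this event. The winner stays in $A$, so Theorem 2.1 gives correctness, except with a further probability $\delta/2$.

Let $m_r=|\{i\ne i^*:\Delta_i<2^{-r}\}|$. In the last call of phase $r$, more than half of the input arms have $\Delta_i<2^{-r}$. Therefore
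$$|A|\le2m_r+1\quad\text{after phase }r.\tag{10}$$
This also holds for $r=0$.

If phase $r$ is run, it starts with at least two arms, and hence with at most $3m_{r-1}$ arms. Its $u$-th call receives at most $3m_{r-1}(3/4)^{u-1}$ arms. The phase therefore costs at most $Cm_{r-1}4^r\log(2r/\delta)$.

An arm $i$ is counted in $m_{r-1}$, with $r\le R$, only if $2^r<2/\bar\Delta_i$. Summing the geometric series for each arm bounds the cost of phases $1,\dots,R$ by the right-hand side of (4).

The final call, if it takes place, costs at most $Cm_R\varepsilon^{-2}\log(2/\delta)$. Every arm counted in $m_R$ has $\bar\Delta_i=\varepsilon$, so this cost is also covered by (4). ∎

## Appendix E. Proof of Theorem 2.3

Let $S=2^\lambda\ge\max\{K,4\}$ be a power of two, to be chosen below. We first analyze a descent guided by an arbitrary probability vector $p$ on the arms, and then construct $p$. Define
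$$\Phi(j):=\sum_ip_i(\Delta_{i,j}^+)^2\le\tfrac14,\qquad\text{so that }\Phi(i^*)=0.$$

### E.1 A descent at all accuracies

**Lemma E.1.** *Let $\sigma\in[1/(2S),1]$ and $L\ge1$. There is a test that plays at most $C\lambda^3L/\sigma$ duels and, with probability at least $1-e^{-L}$, flags $j$ if $\Phi(j)\ge\sigma$ and does not flag $j$ if $\Phi(j)=0$.*

*Proof.* There are at most $3\lambda$ powers of two $h$ in $[\sigma/4,1]$. For each of them, draw $\lceil24\lambda h/\sigma\rceil$ opponents $i$ from $p$, and play $\lceil C_1\lambda/h\rceil$ duels $(i,j)$ with each. Flag $j$ if some estimate is at least $\sqrt h/2$.

This costs at most $C\lambda^3/\sigma$ duels and produces at most $147\lambda^2S$ estimates. For a large enough constant $C_1$, every estimate has error less than its $\sqrt h/2$, with probability at least $0.9$. On that event, an arm with $\Phi(j)=0$ is not flagged.

Suppose that $\Phi(j)\ge\sigma$, and let $Y=(\Delta_{i,j}^+)^2$ with $i\sim p$. Since $Y\le\sigma/2+\sum_h2h\mathbf 1_{Y\ge h}$, some $h$ satisfies $\mathbb P(Y\ge h)\ge\sigma/(12\lambda h)$. An opponent with $Y\ge h$ is then drawn at that scale with probability at least $1-e^{-2}$.

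In both cases the error probability is below $1/4$. Take a majority vote over $\lceil8L\rceil$ repetitions. ∎

The *levels* are the numbers $z\in\{1/S,2/S,4/S,\dots,1\}$.

> **$\mathrm{Check}(a,z)$**
>
> 1. For each $j$ with $p_j>0$, compute an estimate $\widehat\Delta_{j,a}$ from $\lceil Sp_j\rceil$ duels. Let $U=\{j:\sqrt{p_j}\,\widehat\Delta_{j,a}\ge2\sqrt z\}$.
> 2. Apply Lemma E.1 to each $j\in U$, with $\sigma=|U|z/2$ and $L=Sz$.
> 3. *Pass* if every arm of $U$ is flagged. Otherwise *fail* and return an unflagged arm of $U$.

Since $4z|U|\le1/4$, this value of $\sigma$ is admissible whenever $U$ is nonempty. A check plays at most $S+K+C|U|\lambda^3L/\sigma\le CS\lambda^3$ duels.

Start from any arm $a_1$. For $k=1,\dots,\lambda$, run $\mathrm{Check}(a_k,z)$ at every level. Let $\zeta_k$ be the largest level that fails, and let $a_{k+1}$ be the arm returned at that level. If all levels pass, set $\zeta_k=0$ and $a_{k+1}=a_k$. Output an arm $I=a_k$, $k\le\lambda$, with the smallest $\zeta_k$. The total cost is at most $CS\lambda^5$.

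**Lemma E.2.** *For every level $z$, we have $\mathbb P(p_{i^*}\Delta_I^2\ge9z)\le5K\lambda^2e^{-Sz}$.*

*Proof.* Call a check at level $z'$ *accurate* if $\sqrt{p_j}\,|\widehat\Delta_{j,a}-\Delta_{j,a}|\le\sqrt{z'}$ for all $j$ and all of its tests satisfy the conclusion of Lemma E.1. Given the past, a check is inaccurate with probability at most $3Ke^{-Sz'}$. So all checks at levels $z'\ge z$ are accurate, except with probability $3K\lambda(\lambda+1)e^{-Sz}\le5K\lambda^2e^{-Sz}$. Assume that they are.

Suppose that $\zeta_k\ge z$, and consider the check of $a_k$ at level $\zeta_k$. Each arm of its nonempty set $U$ contributes at least $\zeta_k$ to $\Phi(a_k)$, and $a_{k+1}$ was not flagged. Hence
$$\Phi(a_k)\ge|U|\zeta_k\ge2^{-\lambda}\qquad\text{and}\qquad\Phi(a_{k+1})<|U|\zeta_k/2\le\Phi(a_k)/2.$$
Since $\Phi\le1/4$, this cannot hold for all $k\le\lambda$.

The output therefore has $\zeta_k<z$, so it passes its check at level $z$. An accurate check does not flag $i^*$, so $i^*\notin U$ in that check. This gives $\sqrt{p_{i^*}}\,\Delta_I<3\sqrt z$. ∎

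### E.2 Conclusion

For each $L\in\{1,2,4,\dots,S\}$, run the phases $r=1,2,\dots$ of Appendix D with $\delta=e^{-L}$ and with no last phase. Interrupt the run after $S$ duels. Let $A_L$ be the nonempty set left by the last completed call, or $[K]$ if there is none.

Let $p$ be the average of the uniform distributions on the $\lambda+1$ sets $A_L$, and run the descent of Section E.1. The total cost is at most $C_2S\lambda^5$ for a constant $C_2$. Take the largest $S$ for which this is at most $T$, so that $S\ge cT/\log^5T$. If no admissible $S$ exists, return any arm.

We may assume that $\varepsilon<1/2$, since otherwise the error event is empty. Then $H_\varepsilon\ge K$, so the stated bound exceeds one, for suitable constants, when no admissible $S$ exists. We may also assume that $\varepsilon\ge\frac12\min_{i\ne i^*}\Delta_i$, because raising $\varepsilon$ to this value changes neither $H_\varepsilon$ nor the error event. With $R$ and $m_R$ as in Appendix D, this gives
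$$\varepsilon^2H_\varepsilon\ge\max\{1/4,\ m_R\}.$$

Let $L$ be the largest power of two with $C_3\lambda H_\varepsilon L\le S$, where $C_3\ge81$ is a large constant. If $L<1$, the stated bound is again trivial. Otherwise $\varepsilon^{-2}\le S$, and the right-hand side of (4) with $\delta=e^{-L}$ is at most $CH_\varepsilon(L+\lambda)\le S$.

By Appendix D, with probability at least $1-e^{-L}$, the run with index $L$ keeps $i^*$ and either completes phase $R$ or is reduced to one arm. By (10), we then have $|A_L|\le6\varepsilon^2H_\varepsilon$, so
$$p_{i^*}\ge\frac1{9\lambda\varepsilon^2H_\varepsilon}.$$
Apply Lemma E.2 conditionally on $p$, with $z=L/S$. Except with a further probability $5K\lambda^2e^{-L}$,
$$\Delta_I^2<\frac{9L}{Sp_{i^*}}\le\frac{81\lambda H_\varepsilon L}S\,\varepsilon^2\le\varepsilon^2.$$
Since $L\ge cT/(H_\varepsilon\log^6T)$, the theorem follows. ∎

## Appendix F. Proofs of Section 3

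We use the divergence decomposition for adaptive sampling (Lattimore and Szepesvári, 2020, Lemma 15.1). It states that the divergence between two laws of the transcript is the sum, over entries, of the expected number of samples under the first law times the divergence of one sample. We also use $\mathrm{kl}(x,y)\le6(x-y)^2$ for $x,y\in[1/4,3/4]$.

### F.1 Proof of Proposition 3.1

Set $\Delta_{j,i}=\Delta_i$ for $j<i$, as in the proof of Saad et al. (2026, Theorem E.1), and put $\bar\Delta_1=\varepsilon$.

For each arm $i\in[K]$, define an alternative matrix by replacing $\Delta_{i,j}$ with $\Delta_{i,j}\vee2\varepsilon$ for all $j\ne i$, and completing by skew-symmetry. Entries move by at most $3\bar\Delta_i$, and $i$ becomes the only correct answer.

The event $E_i=\{N\le T,\ I\ne i\}$ has probability at most $\delta$ under the $i$-th alternative. Under the original matrix, it has probability at least $1/4$ for all arms $i$ except possibly one.

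Let $N_i$ be the number of duels involving $i$ among the first $T$. For every non-exceptional $i$, data processing and the inequality $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$ give
$$54\,\bar\Delta_i^2\,\mathbb E[N_i]\ge\tfrac14\log\frac1{16\delta}.$$
Now $\sum_iN_i\le2T$. Since $\bar\Delta_1$ is the smallest of the $\bar\Delta_i$, the sum of $\bar\Delta_i^{-2}$ over any $K-1$ arms is at least $H_\varepsilon$. The claim follows. ∎

### F.2 The lower bounds of Theorem 3.2

Consider an $n\times n$ array of Bernoulli cells. Ordinary cells have mean $\alpha$ and *defects* have mean $\alpha-\rho$, both in $[1/4,3/4]$. Under $\mathbb P_0$, each row independently has a uniformly random set of $d$ defects. The law $\mathbb P_i$ is the same, except that row $i$ has no defect. The next lemma follows the truncation argument of Saad et al. (2026, Theorems 3.2 and E.2).

**Lemma F.1.** *Suppose that an algorithm draws at most $T\le n^2/(1536\,d\rho^2)$ samples. For any events $E_1,\dots,E_n$ determined by its run,*
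$$\frac1n\sum_i\mathbb P_i(E_i)\le\frac1n\sum_i\mathbb P_0(E_i)+\frac14.$$

*Proof.* Let $N_i$ count the samples from row $i$, and let $b=8T/n$. The event $F_i=E_i\cup\{N_i>b\}$ is determined by the run interrupted just before $N_i$ would exceed $b$.

Under $\mathbb P_i$, the run is independent of the defects that row $i$ would have had, and each of its cells would have been a defect with probability $d/n$. By joint convexity and the divergence decomposition, the interrupted runs satisfy $\mathrm{KL}(\mathbb P_i,\mathbb P_0)\le6\rho^2bd/n$. Pinsker's inequality then gives
$$\mathbb P_i(E_i)\le\mathbb P_i(F_i)\le\mathbb P_0(E_i)+\mathbb P_0(N_i>b)+\tfrac18.$$
At most $n/8$ rows can have $N_i>b$. Averaging over $i$ concludes the proof. ∎

Interrupt the algorithm of the theorem after $T$ samples, and set $I=\bot$ if it has not stopped. The law of $I$ is then continuous in the matrix. Its guarantees therefore pass to the limit as the perturbations $\tau>0$ below tend to zero. In particular, $\mathbb P(I=\bot)\le1/8$ in all the cases considered. We take $d=\lceil8\delta n\rceil\le n$.

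**Problem (a).** Let $n=K$, $\alpha=1/2$ and $\rho=2\varepsilon$. Fix a realization of the array under $\mathbb P_i$ and a column $j$. Add $\tau$ to the entries of row $i$ other than $(i,j)$, and subtract $\tau$ from the entries of column $j$ other than $(i,j)$.

This makes $(i,j)$ a strict saddle point of value $1/2$, and every row with a defect in column $j$ is a wrong answer. So, on the unperturbed array, the output has a defect in column $j$ with probability at most $\delta$. Averaging over $j$ gives
$$\mathbb P_i(I\notin\{i,\bot\})\le\delta n/d\le\tfrac18,\qquad\text{hence}\qquad\mathbb P_i(I=i)\ge\tfrac34.$$
For $E_i=\{I=i\}$, the conclusion of Lemma F.1 would read $3/4\le1/n+1/4$, which is false.

**Problem (b).** Split the arms into two sets $Y$ and $Z$ of size $n=K/2$, which index the rows and the columns of the array. Set $\Delta_{y,z}=2\varepsilon$ on ordinary cells and $\Delta_{y,z}=-4\varepsilon$ on defects, so that $\rho=6\varepsilon$. Arrange $Z$ in a fixed cycle in which each arm beats the next by $2\varepsilon$. All other gaps are zero. Duels inside $Y$ or inside $Z$ have known laws and can be simulated.

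Under $\mathbb P_y$, let $y$ beat the other arms of $Y$ by $\tau$. Then $y$ is a CW, $\eta=0$, and every arm of $Z$ is a wrong answer. Thus $\mathbb P_y(I\in Y)\ge7/8-\delta\ge3/4$.

Under $\mathbb P_0$, the largest loss is $4\varepsilon$ for each arm of $Y$ and $2\varepsilon$ for each arm of $Z$. Fix $z\in Z$ and reduce all of its losses by $\tau$. Then $i^\circ=z$ and $\eta<2\varepsilon$, so every $y$ with a defect in column $z$ is a wrong answer. Averaging over $z$ gives $\mathbb P_0(I\in Y)\le\delta n/d\le1/8$.

For $E_y=\{I\in Y\}$, the conclusion of Lemma F.1 would read $3/4\le3/8$, which is false.

In both problems we therefore have $T>n^2/(1536\,d\rho^2)$. Since $d\le1+8\delta n$, this is the stated bound. ∎

### F.3 The upper bound of Theorem 3.2

This part uses a filtering strategy in the style of Aamand et al. (2026, Theorem 1.3). In problem (b), let $M_{i,j}=\frac12+\Delta_{i,j}$. Both problems then ask for a row $I$ with $M_{I,j^\circ}\ge\nu-\varepsilon$, where $\nu=\max_i\min_jM_{i,j}$ and $j^\circ$ is a fixed unknown column.

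The first time an entry is needed, estimate it from $C\varepsilon^{-2}\log(K/\delta)$ samples and store the result. We may regard the whole matrix of estimates $\widehat M$ as generated in advance. It is within $\varepsilon/4$ of $M$ in every entry, except with probability $\delta/4$. At most $K^2$ entries are ever estimated.

Given a threshold $\theta$, start with the set $A$ of all rows. A *sweep* visits the columns in turn. At column $j$, it repeatedly draws $i$ uniformly from $A$ and deletes $i$ if $\widehat M_{i,j}<\theta$. It moves on after
$$h=\big\lceil(4/\delta)\log\big(CK^2/(\varepsilon\delta)\big)\big\rceil$$
consecutive draws without a deletion. A sweep reads at most $2Kh$ entries. Repeat sweeps until $A$ is empty or a sweep keeps at least half of its input. This takes at most $1+\log_2K$ sweeps.

The final set is nonempty for $\theta=0$ and empty for $\theta=2$. Bisection with $O(\log(1/\varepsilon))$ runs finds thresholds $\theta<\theta'\le\theta+\varepsilon/2$ such that the run at $\theta$ ended with a nonempty set $A$ and the run at $\theta'$ ended with the empty set. Return a uniform element of $A$.

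Since every row was deleted at threshold $\theta'$, we have $\theta'>\nu-\varepsilon/4$. Hence $\theta\ge\nu-3\varepsilon/4$.

There are at most $O(K^2/\varepsilon)$ streaks of draws in total. Each has probability at most $e^{-h\delta/4}$ of leaving its column while more than a fraction $\delta/4$ of the current rows are below the threshold there. So, except with probability $\delta/4$, this never happens.

The last sweep at $\theta$ keeps at least half of its rows. Thus at most a fraction $\delta/2$ of the final set $A$ has $\widehat M_{i,j^\circ}<\theta$. With probability at least $1-\delta$, we conclude that $M_{I,j^\circ}\ge\theta-\varepsilon/4\ge\nu-\varepsilon$.

The number of estimated entries is at most $\min\{K^2,\ CKh\log(K)\log(1/\varepsilon)\}$, which gives the stated budget. ∎
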